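\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Structure Theorem in \\ Generalized Linear Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} This paper gives a short, self-contained proof of Luan's theorem on generalized linear vector optimization problems in locally convex Hausdorff topological vector spaces. The theorem says that the efficient solution set admits a scalarization formula, is a finite union of generalized polyhedral convex sets, and is connected by line segments. We read all three assertions off one system of inequalities for the upper image of the problem. Adding the active inequalities produces the weights, and lowering the coordinates one after another turns a segment into the required broken line. No separation theorem, representation by generators, or parametric programming is needed.
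\end{quote}

\section{Introduction}

In linear vector optimization, a linear mapping is minimized over a convex polyhedron with respect to an ordering cone. The basic structural result goes under the names of Arrow, Barankin and Blackwell (see \cite{ABB,Luc}). In finite dimensions, the efficient solutions fill up finitely many faces of the constraint set, and any two of them can be joined by a broken line of efficient solutions. The same is true of the weakly efficient solutions. Piecewise linear versions in infinite-dimensional spaces are given in \cite{YangYen,LuanPL,ZhengYang}.

\medskip
The usual proofs go through scalarization (see, e.g., Isermann \cite{Isermann}, Luc \cite{Luc,Luc2016}, and Ehrgott \cite{Ehrgott}). The shortest route known to us has four steps. First, a separation or duality theorem attaches a positive weight to each efficient solution. Second, an existence theorem shows that the scalar problem is solvable for every weight on the segment between two such weights. Third, only finitely many solution sets occur. Fourth, following Podinovskii and Nogin \cite{PN}, one covers the segment of weights by closed intervals, on each of which one of these sets stays optimal. Segments of weights are also used in the recent work of Hieu \cite{Hieu} on convex polynomial problems.

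\medskip
Luan \cite[Theorems 3.1--3.4]{Luan} carried out these steps for generalized polyhedral constraint sets in locally convex Hausdorff topological vector spaces, with a polyhedral ordering cone that need not be pointed. That proof draws on the representation and existence theorems of Luan and Yen \cite{LuanYen}, a decomposition of the image space, the Minkowski--Weyl theorem, and strong separation.

\medskip
Our purpose is to prove the four theorems of Luan, in their full generality, by a simpler method. Write the order in coordinates, so that the objective becomes a linear mapping $f$ from the constraint set $D$ to $\R^q$. Elimination of variables describes the \emph{upper image} $P=f(D)+\R^q_+$ by finitely many inequalities. The four steps above are then replaced by two observations.
\begin{itemize}
\item A point $u\in D$ is efficient exactly when the normals of the inequalities active at $f(u)$ have a positive sum. This sum is a weight for $u$, and there are finitely many such sums.
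\item Lowering one coordinate as far as $P$ allows is an explicit piecewise affine map. Doing so once for each coordinate moves a segment with efficient ends onto an efficient broken line with the same ends.
\end{itemize}
In particular, connectedness no longer depends on scalarization. The elimination step takes a few lines and is proved below, as is every other fact about polyhedra that we use.

\medskip
The ingredients have the following sources. The elimination is that of Fourier and Motzkin, and deducing the Farkas lemma from it is standard \cite[Lecture 1]{Ziegler}; for the link between projection and vector optimization, see L\"ohne and Wei{\ss}ing \cite{LW}. The first observation is a form of the familiar normal cone test for efficiency \cite{Luc2016}, and it is classical that finitely many weights suffice. Moving along a fixed direction to the boundary of the upper image is the idea of Pascoletti and Serafini \cite{PS}, and treating the coordinates in turn is lexicographic minimization. Retractions onto efficient sets go back at least to Peleg \cite{Peleg}, whose argument relies on the density theorem of \cite{ABB}; see also Luc \cite{Luc1985} and, for nonconvex sets with the coordinatewise order, Benoist and Popovici \cite{BP}. The closest earlier argument is the proof of \cite[Theorem 1]{LuanPL}, which follows Yang and Yen \cite{YangYen}. It also passes to a polyhedral upper image, and we lift broken lines back to $D$ in the same way. There, however, the broken line is obtained by quoting the theorems of \cite{Luan}, whereas here it is given by a formula.

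\medskip
The paper has two further sections. Section 2 deals with upper images and dual cones. Section 3 contains the theorems on efficient solutions.

\section{Properties of Upper Images and Dual Cones}

We first describe upper images by inequalities and study how far their points can be lowered. Then we write the relative interior of a dual cone in coordinates.

Throughout, $X$ and $Y$ are real locally convex Hausdorff topological vector spaces with duals $X^*$ and $Y^*$. In $\R^q$, both $\leq$ and $<$ are required to hold in every coordinate, the dot is the scalar product, $e_1,\dots,e_q$ are the unit vectors, and $e=e_1+\dots+e_q$.

\subsection{Upper images of generalized convex polyhedra}

\begin{definition}
(See \cite[p.~133]{BS}.) A \emph{generalized polyhedral convex set} in $X$ is a set of the form
\begin{equation}\label{D}
D=\big\{x\in L \mid \langle x_i^*,x\rangle\leq\alpha_i,\ i=1,\dots,p\big\},
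\end{equation}
where $L\subset X$ is a closed affine subspace, $x_i^*\in X^*$, and $\alpha_i\in\R$. When $L=X$, one speaks of a \emph{convex polyhedron}.
\end{definition}

\begin{proposition}\label{upper}
Let $D$ be a nonempty set of the form \eqref{D} and let $f:X\to\R^q$ be linear. Then the upper image $P:=\{z\in\R^q\mid f(x)\leq z \text{ for some } x\in D\}$ can be written as
\begin{equation}\label{P}
P=\big\{z\in\R^q \mid c_k\cdot z\geq\beta_k,\ k=1,\dots,m\big\},
\end{equation}
with $m\geq 0$, $c_k\in\R^q_+$, and $\beta_k\in\R$.
\end{proposition}

\begin{proof}
If $Q\subset\R^n$ is a convex polyhedron and $w\in\R^n$, then $Q+\R w$ is a convex polyhedron. Indeed, $z\in Q+\R w$ means that $z+tw\in Q$ for some $t\in\R$. Written for $z+tw$, each inequality defining $Q$ takes one of the forms
\[
t\geq a(z),\qquad t\leq b(z),\qquad h(z)\geq 0,
\]
with $a,b,h$ affine. A suitable $t$ exists exactly when $h(z)\geq0$ for every $h$ and $a(z)\leq b(z)$ for every pair $(a,b)$. These are finitely many linear inequalities in $z$.

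Put $Tx=\big(f(x),\langle x_1^*,x\rangle,\dots,\langle x_p^*,x\rangle\big)$. As an affine subspace of $\R^{q+p}$, the set $T(L)$ has the form $w_0+\R w_1+\dots+\R w_s$. Adding these lines one by one to $w_0+\R_+^{q+p}$ shows that $T(L)+\R^{q+p}_+$ is a convex polyhedron. It contains $(z,\alpha_1,\dots,\alpha_p)$ if and only if $z\in P$, which gives \eqref{P}. Finally, for $z\in P$ one has $z+te_j\in P$ for all $t\geq0$, so $c_k\cdot e_j\geq0$ for all $k$ and $j$.
\end{proof}

Fix a representation \eqref{P}. An index $k$ is \emph{active} at $z\in P$ if $c_k\cdot z=\beta_k$. Let $c(z)$ be the sum of the vectors $c_k$ over the indices active at $z$, an empty sum being $0$. For $d\in\R_+^q$, the set of points \emph{blocked} in the direction $d$ is
\[
B(d):=\big\{z\in P\mid z-td\notin P \text{ for all } t>0\big\}.
\]

\begin{lemma}\label{blocked}
Let $z,z'\in P$ and $d\in\R^q_+$.
\begin{itemize}
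\item[\rm (a)] One has $z\in B(d)$ if and only if $c(z)\cdot d>0$.
\item[\rm (b)] If $z\in B(d)$ and $z'\leq z$, then $z'\in B(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) All the numbers $c_k\cdot d$ are nonnegative. If one with $k$ active is positive, then $z-td$ violates the $k$th inequality for every $t>0$. Otherwise $z-td$ satisfies the active inequalities for all $t$, and the others for small $t>0$.

(b) If $z'-td\in P$, then the larger vector $z-td$ also lies in $P$.
\end{proof}

A mapping on $[0,1]$ is called \emph{piecewise affine} if $[0,1]$ can be divided into finitely many closed intervals on each of which it is affine.

\begin{lemma}\label{lower}
If $B(d)\neq\emptyset$, then the formula
\begin{equation}\label{r}
r_d(z)=z-\tau(z)d,\qquad \tau(z)=\min_{k:\ c_k\cdot d>0}\ \frac{c_k\cdot z-\beta_k}{c_k\cdot d},
\end{equation}
defines a map $r_d:P\to B(d)$ which satisfies $r_d(z)\leq z$ and fixes every point of $B(d)$. If $\gamma:[0,1]\to P$ is piecewise affine, then so is $r_d\circ\gamma$.
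\end{lemma}

\begin{proof}
By Lemma \ref{blocked}(a), the minimum is taken over a nonempty set. For $z\in P$, formula \eqref{P} shows that $\tau(z)\geq0$ and that $z-td\in P$ exactly when $t\leq\tau(z)$. This gives the first assertion. The second holds because the minimum of finitely many affine functions of one variable is piecewise affine.
\end{proof}

\subsection{The relative interior of the dual cone}

As in \cite{Luan}, consider a polyhedral convex cone
\begin{equation}\label{K}
K=\big\{y\in Y\mid \langle y_j^*,y\rangle\leq0,\ j=1,\dots,q\big\},\qquad y_j^*\in Y^*\setminus\{0\},
\end{equation}
and put $\ell(K)=K\cap(-K)$. Define $A:Y\to\R^q$ by $(Ay)_j=-\langle y_j^*,y\rangle$. Then $K=\{y\mid Ay\geq0\}$ and
\begin{equation}\label{order}
K\setminus\ell(K)=\{y\mid Ay\geq0,\ Ay\neq0\},\qquad {\rm int}K=\{y\mid Ay>0\}.
\end{equation}
The first equality holds because $\ell(K)=\ker A$. For the second, note that $\{y\mid Ay>0\}$ is open, and that the nonzero functional $y_j^*$ cannot attain its maximum $0$ over $K$ at an interior point.

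Let $K^*=\{y^*\in Y^*\mid \langle y^*,y\rangle\geq0 \text{ for all } y\in K\}$. Its \emph{relative interior} ${\rm ri}K^*$ is its interior in its closed affine hull. Here $Y^*$ may carry any Hausdorff vector topology; in every such topology, a finite-dimensional subspace is closed and has its Euclidean topology \cite[Theorem 1.21]{Rudin}. For $\lambda\in\R^q$, define $A^*\lambda\in Y^*$ by $\langle A^*\lambda,y\rangle=\lambda\cdot Ay$. The next fact (cf.\ \cite[Section 2.2]{Luan}) serves only to put the scalarization formula in the form used in \cite{Luan}.

\begin{proposition}\label{ri}
One has $K^*=\{A^*\lambda\mid\lambda\geq0\}$ and ${\rm ri}K^*=\{A^*\lambda\mid\lambda>0\}$.
\end{proposition}

\begin{proof}
Clearly $A^*\lambda\in K^*$ for $\lambda\geq0$. Let $y^*\in K^*$. The upper image of $Y$ under the mapping $y\mapsto(\langle y^*,y\rangle,-Ay)$ does not contain $(-1,0)$, so this point violates one of the inequalities given by Proposition \ref{upper}. Hence there are $\sigma\geq0$, $c\in\R^q_+$, and $\beta\in\R$ with
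\[
\langle\sigma y^*-A^*c,y\rangle\geq\beta>-\sigma\qquad\text{for all } y\in Y.
\]
Taking $y=0$ gives $\sigma>0$. A linear functional that is bounded below vanishes, so $y^*=A^*(c/\sigma)$.

The closed affine hull of $K^*$ is therefore $W=A^*(\R^q)$. The linear surjection $A^*:\R^q\to W$ is open, so $A^*\lambda\in{\rm ri}K^*$ for $\lambda>0$. Conversely, if $y^*\in{\rm ri}K^*$, then $y^*-\varepsilon A^*e\in K^*$ for some $\varepsilon>0$. Thus $y^*=A^*(\mu+\varepsilon e)$ with $\mu\geq0$.
\end{proof}

\section{Efficient Solutions}

Let $M:X\to Y$ be linear and continuous, and let $D$ and $K$ be given by \eqref{D} and \eqref{K}. The problem studied in \cite{Luan} is
\[
{\rm (VLP)}\qquad\quad {\rm min}_K\big\{Mx\mid x\in D\big\}.
\]
Its \emph{efficient solution set} and \emph{weakly efficient solution set} are
\begin{align*}
E&=\{u\in D\mid Mu-Mx\notin K\setminus\ell(K)\text{ for all }x\in D\},\\
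E^w&=\{u\in D\mid Mu-Mx\notin {\rm int}K\text{ for all }x\in D\}.
\end{align*}
For $y^*\in Y^*$, let $S(y^*)$ be the solution set of the scalar problem
\[
{\rm (LP)}_{y^*}\qquad\min\big\{\langle y^*,Mx\rangle\mid x\in D\big\}.
\]
If $D$ is empty, so are all these sets. We therefore assume that $D\neq\emptyset$, and apply Subsection~2.1 to $f:=A\circ M$. Note that $S(A^*\lambda)$ is the set of minimizers of $\lambda\cdot f$ on $D$. Put
\[
B:=B(e_1)\cap\dots\cap B(e_q).
\]

\begin{proposition}\label{eff}
A point $u\in D$ lies in $E$ if and only if $f(u)\in B$. It lies in $E^w$ if and only if $f(u)\in B(e)$.
\end{proposition}

\begin{proof}
By \eqref{order}, $u\notin E$ means that $f(x)\leq f(u)$ and $f(x)\neq f(u)$ for some $x\in D$. Equivalently, $f(u)-te_j\in P$ for some $j$ and some $t>0$. Likewise, $u\notin E^w$ means that $f(x)<f(u)$ for some $x\in D$, that is, $f(u)-te\in P$ for some $t>0$.
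\end{proof}

The weights can now be written down. The set $\Lambda:=\{c(f(u))\mid u\in E\}$ is finite, since each of its elements is a sum of some of the vectors $c_1,\dots,c_m$.

\begin{theorem}\label{scalar}
{\rm (Cf.\ \cite[Theorem 3.1]{Luan})} One has
\begin{equation}\label{formula}
E=\bigcup_{\lambda\in\Lambda}S(A^*\lambda)=\bigcup_{y^*\in{\rm ri}K^*}S(y^*).
\end{equation}
\end{theorem}

\begin{proof}
Let $u\in E$ and $\lambda=c(f(u))$. By Proposition \ref{eff} and Lemma \ref{blocked}(a), $\lambda>0$. Adding the inequalities of \eqref{P} that are active at $f(u)$ gives $\lambda\cdot z\geq\lambda\cdot f(u)$ for all $z\in P$. As $f(D)\subset P$, we get $u\in S(A^*\lambda)$.

Conversely, $S(A^*\lambda)\subset E$ for every $\lambda>0$, because $f(x)\leq f(u)$ and $f(x)\neq f(u)$ imply $\lambda\cdot f(x)<\lambda\cdot f(u)$. Thus
\[
E\subset\bigcup_{\lambda\in\Lambda}S(A^*\lambda)\subset\bigcup_{\lambda>0}S(A^*\lambda)\subset E,
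\]
and Proposition \ref{ri} turns this into \eqref{formula}.
\end{proof}

\begin{theorem}\label{structure}
{\rm (Cf.\ \cite[Theorem 3.2]{Luan})} The set $E$ is a finite union of generalized polyhedral convex sets.
\end{theorem}

\begin{proof}
The first union in \eqref{formula} is finite. Each of its members is obtained from $D$ by imposing one more continuous linear inequality, namely $\lambda\cdot f(x)\leq\min_D\lambda\cdot f$.
\end{proof}

We turn to connectedness. The proof uses neither of the two preceding theorems.

\begin{theorem}\label{connected}
{\rm (Cf.\ \cite[Theorem 3.3]{Luan})} The set $E$ is connected by line segments: given $u,v\in E$, one can find points $u=u_1,u_2,\dots,u_s=v$ with $[u_i,u_{i+1}]\subset E$ for all $i<s$.
\end{theorem}

\begin{proof}
By Proposition \ref{eff}, $f(u)$ and $f(v)$ lie in $B$. So every $B(e_j)$ is nonempty, and Lemma \ref{lower} provides the map
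\[
r:=r_{e_q}\circ\dots\circ r_{e_1},
\]
which fixes the points of $B$. The factor $r_{e_j}$ brings a point of $P$ into $B(e_j)$. The later factors only lower it, so it stays there by Lemma \ref{blocked}(b). Hence $r(P)\subset B$, and
\[
t\mapsto r\big((1-t)f(u)+tf(v)\big)\qquad(0\leq t\leq1)
\]
is a piecewise affine path in $B$ from $f(u)$ to $f(v)$.

Let $f(u)=z_1,\dots,z_s=f(v)$ be the successive vertices of this path. By the definition of $P$, there are $u_i\in D$ with $f(u_i)\leq z_i$, and we may take $u_1=u$ and $u_s=v$. Every point $x=(1-t)u_i+tu_{i+1}$ with $t\in[0,1]$ belongs to $D$ and satisfies
\[
f(x)\leq(1-t)z_i+tz_{i+1}\in B.
\]
Therefore $f(x)\in B$ by Lemma \ref{blocked}(b), and $x\in E$ by Proposition \ref{eff}.
\end{proof}

For weakly efficient solutions, a single direction is enough.

\begin{theorem}\label{weak}
{\rm (Cf.\ \cite[Theorem 3.4]{Luan} and \cite[Theorem 4.5]{LuanYen})} The set $E^w$ is connected by line segments and is a finite union of generalized polyhedral convex sets.
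\end{theorem}

\begin{proof}
Given $u,v\in E^w$, Proposition \ref{eff} and Lemma \ref{lower} show that $t\mapsto r_e\big((1-t)f(u)+tf(v)\big)$ is a piecewise affine path in $B(e)$ from $f(u)$ to $f(v)$. The last paragraph of the preceding proof now applies with $B(e)$ and $E^w$ in place of $B$ and $E$. By Proposition~\ref{eff} and Lemma \ref{blocked}(a), $E^w$ is the union of the sets $\{x\in D\mid c_k\cdot f(x)\leq\beta_k\}$ over those $k$ for which $c_k\neq0$.
\end{proof}

\begin{remark}
In \cite{Luan}, the scalarization formula is stated for cones $K$ that are not linear subspaces, and the connectedness of $E^w$ for cones with ${\rm int}K\neq\emptyset$. Neither assumption was needed above.
\end{remark}

The following example illustrates the construction and shows why $r_e$ cannot replace $r$ in the proof of Theorem \ref{connected}.

\begin{example}
Let $X=Y=\R^3$, let $M$ and $A$ be the identity, and let
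\[
D=P=\{z\in\R^3_+\mid 2z_1+z_2\geq3,\ z_1+2z_2\geq3\}.
\]
The points $u=(0,3,0)$ and $v=(3,0,0)$ are efficient, since $c(u)=(3,1,1)$ and $c(v)=(1,3,1)$. At every other point $z$ of $[u,v]$ one has $c(z)=(0,0,1)$, so $z$ is fixed by $r_e$ but is not efficient. On the other hand,
\[
r_{e_1}(z)=\big(\max\{0,\ (3-z_2)/2,\ 3-2z_2\},\ z_2,\ z_3\big)
\]
maps $[u,v]$ onto $[u,w]\cup[w,v]$, where $w=(1,1,0)$. This broken line lies in $E$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABB} Arrow KJ, Barankin EW, Blackwell D. Admissible points of convex sets. In: Contributions to the theory of games, vol.~2. Princeton (NJ): Princeton University Press; 1953. p.~87--91.

\bibitem{Luc} Luc DT. Theory of vector optimization. Berlin: Springer; 1989.

\bibitem{YangYen} Yang XQ, Yen ND. Structure and weak sharp minimum of the Pareto solution set for piecewise linear multiobjective optimization. J.~Optim.~Theory Appl. 2010;147:113--124.

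\bibitem{LuanPL} Luan NN. Piecewise linear vector optimization problems on locally convex Hausdorff topological vector spaces. arXiv:1705.06893; 2017.

\bibitem{ZhengYang} Zheng XY, Yang XQ. Fully piecewise linear vector optimization problem. arXiv:2009.10540; 2020.

\bibitem{Isermann} Isermann H. Proper efficiency and the linear vector maximum problem. Oper. Res. 1974;22:189--191.

\bibitem{Luc2016} Luc DT. Multiobjective linear programming. An introduction. Cham: Springer; 2016.

\bibitem{Ehrgott} Ehrgott M. Multicriteria optimization. 2nd ed. Berlin: Springer; 2005.

\bibitem{PN} Podinovskii VV, Nogin VD. Pareto optimal solutions in multicriteria optimization problems. Moscow: Nauka; 1982.

\bibitem{Hieu} Hieu VT. A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029; 2026.

\bibitem{Luan} Luan NN. Efficient solutions in generalized linear vector optimization. arXiv:1705.06875; 2017.

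\bibitem{LuanYen} Luan NN, Yen ND. A representation of generalized convex polyhedra and applications. arXiv:1705.06874; 2017.

\bibitem{Ziegler} Ziegler GM. Lectures on polytopes. New York (NY): Springer; 1995.

\bibitem{LW} L\"ohne A, Wei{\ss}ing B. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. arXiv:1507.00228; 2015.

\bibitem{PS} Pascoletti A, Serafini P. Scalarizing vector optimization problems. J.~Optim.~Theory Appl. 1984;42:499--524.

\bibitem{Peleg} Peleg B. Topological properties of the efficient point set. Proc. Amer. Math. Soc. 1972;35:531--536.

\bibitem{Luc1985} Luc DT. Structure of the efficient point set. Proc. Amer. Math. Soc. 1985;95:433--440.

\bibitem{BP} Benoist J, Popovici N. Contractibility of the efficient frontier of three-dimensional simply-shaded sets. J.~Optim.~Theory Appl. 2001;111:81--116.

\bibitem{BS} Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. New York (NY): Springer; 2000.

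\bibitem{Rudin} Rudin W. Functional analysis. 2nd ed. New York (NY): McGraw-Hill; 1991.

\end{thebibliography}
\end{document}
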